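# Exact common normals and the nonconvex Dieudonné theorem in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general nonconvex separation theorems in Banach spaces produce normals that are only approximately opposite. We determine the bounded closed convex sets $C$ that can be separated from arbitrary closed sets by exactly opposite Clarke normals. For closed sets at positive distance from $C$, a separating common normal always exists if and only if $C$ is weakly compact, and almost perpendicular ones always exist if and only if $C$ has property $(\alpha)$. For closed sets that are merely disjoint from $C$, the corresponding conditions are the drop property and compactness. In Asplund spaces these four characterizations also hold for Fréchet normals. Exactly perpendicular common Clarke normals always exist if and only if the space is finite-dimensional. As a consequence, the Lau–Konjagin theorem remains true when nearest points are replaced by stationary points.

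*Keywords:* Common normal; Nonconvex separation; Dieudonné's theorem; Drop property; Kadec–Klee property

## 1. Introduction

Separation of nonconvex sets is expressed through normal cones: one looks for a point in each set at which the normals are opposite. In infinite dimensions, the extremal principle and its extensions achieve this up to a small error in the dual norm (cf. [4,7,16,18,21]). In finite dimensions there is no error. Li, Ng and Zheng [16, Theorem 4.9] proved the following nonconvex form of Dieudonné's theorem [10]: if $A_1,A_2$ are disjoint closed subsets of a finite-dimensional space whose horizon cones meet only at the origin, then there are $x\in A_1$, $y\in A_2$ and a unit functional $x^*$ with

$$x^*\in N(x,A_1)\cap\big(-N(y,A_2)\big) \tag{1}$$

and $\langle x^*,y-x\rangle=\|y-x\|$. Dieudonné's own theorem, however, puts no restriction on the dimension of the space. Its compactness hypothesis concerns one of the two sets. This suggests the following question.

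*Which convex subsets of a Banach space can be separated, in the exact sense of (1), from every closed set that they do not meet?*

We answer it for bounded closed convex sets $C$, for which the condition on horizon cones is automatic. Call a triple $(x,y,x^*)$ satisfying (1) a *common normal*, and call $\langle x^*,y-x\rangle/\|y-x\|$ its *cosine*. One may ask for a positive cosine, for cosines arbitrarily close to $1$, or for cosine $1$. One may also require the second set $A$ to be at positive distance from $C$. Theorem 4.4 gives the necessary and sufficient condition in each case.

| Common Clarke normals of $C$ and $A$ | for all closed $A$ with $d(C,A)>0$ | for all closed $A$ with $C\cap A=\emptyset$ |
|---|---|---|
| with positive cosine | $C$ is weakly compact | $C$ has the drop property |
| with cosines arbitrarily close to $1$ | $C$ has property $(\alpha)$ | $C$ is compact |
| with cosine $1$ | the space is finite-dimensional | the space is finite-dimensional |

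The four classes in the first two rows are distinct already in $\ell_2$. When the first set is unbounded or nonconvex, we give only a sufficient condition.

It is known that even two convex sets may have no common support functional; see Edelstein and Thompson [11] and, for related examples, Phelps [19]. Exact separation under a compactness assumption was obtained by Zheng, Yang and Zou [22] in Asplund spaces. Case (a) of Theorem 3.1 is of that type, and we claim no novelty for it.

The other results closest to ours concern global minima rather than normals. Lau [15] and Konjagin [13] showed that nearest points to closed sets exist densely exactly in reflexive spaces with the Kadec–Klee property; see also [2], and [9] for gauges of convex bodies. Rolewicz [20], Montesinos [17], and Kutzarova and Rolewicz [14] characterized the drop property. Our existence theorem for property $(\alpha)$ needs neither interior points nor reflexivity. Our counterexamples have to exclude stationary configurations of every kind, and not only minima. In particular, they strengthen Konjagin's theorem (Corollary 4.1).

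Section 2 collects the definitions and two lemmas. Section 3 contains the existence results, and Section 4 their converses.

## 2. Preliminaries

Throughout, $X$ is a nonzero real Banach space, and the sets to be separated are nonempty. Open and closed balls are denoted by $B(x,r)$ and $\overline B(x,r)$. We write $d(x,A)$ and $d(A_1,A_2)$ for the usual infimal distances, and $\sigma_C(x^*)=\sup_{c\in C}\langle x^*,c\rangle$. The horizon cone $A^\infty$ consists of all limits of sequences $t_na_n$ with $a_n\in A$ and $t_n\downarrow0$.

Let $A$ be closed and $y\in A$. The Clarke tangent cone $T_c(y,A)$ consists of the vectors $v$ such that $d(y_k+t_kv,A)/t_k\to0$ whenever $y_k\to y$ in $A$ and $t_k\downarrow0$. Its negative polar is the Clarke normal cone $N_c(y,A)$. The Fréchet normal cone $N_F(y,A)$ consists of the functionals $x^*$ such that $\langle x^*,y'-y\rangle\le o(\|y'-y\|)$ for $y'\in A$. In an Asplund space, the limiting normal cone lies between these two. For convex sets all three are the normal cone of convex analysis. We refer to [5,18] for these facts and to [12] for Banach space theory.

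**Convention.** The symbol $N$ stands for $N_c$. If $X$ is an Asplund space, it may also stand for the Fréchet or the limiting normal cone.

Thus existence results need to be proved only for $N_c$ and $N_F$, and counterexamples only for $N_c$.

**Definition 2.1.** Let $A_1,A_2$ be disjoint closed sets. A *common normal* of $(A_1,A_2)$ is a triple $(x,y,x^*)\in A_1\times A_2\times X^*$ satisfying (1) and $\|x^*\|=1$. It is *separating* if its cosine is positive, and *perpendicular* if its cosine is $1$. The pair has *almost perpendicular common normals* if the supremum of the cosines is $1$.

**Definition 2.2.** A bounded closed convex set $C$ has *property $(\alpha)$* if, for every $f\in X^*\setminus\{0\}$, each sequence $(x_n)$ in $C$ with $\langle f,x_n\rangle\to\sigma_C(f)$ has a norm convergent subsequence.

**Remark 2.1.** By James' theorem, property $(\alpha)$ implies weak compactness. The unit ball has $(\alpha)$ if and only if $X$ is reflexive and has the Kadec–Klee property, meaning that weak and norm convergence of sequences agree on the unit sphere (cf. [17]).

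The set $C$ has the *drop property* if each closed set $A$ disjoint from $C$ contains a point $y$ with $A\cap\operatorname{conv}(\{y\}\cup C)=\{y\}$. This holds if and only if $C$ is compact, or has property $(\alpha)$ and nonempty interior (cf. [14]). Our proofs use only this last description.

**Lemma 2.3.** *Let $A$ be closed, and let $G:X\to\mathbb R$ be convex, Lipschitz and bounded below on $A$. For each $\eta>0$ there are $y\in A$, $v\in B(y,\eta)$, $v^*\in\partial G(v)$ and $x^*\in-N(y,A)$ such that*

$$G(v)<\inf_AG+\eta\quad\text{and}\quad\|x^*-v^*\|<\eta.$$

**Proof.** For small $\eta'>0$, Ekeland's principle gives $y_0\in A$ with $G(y_0)<\inf_AG+\eta'$ which minimizes $G+\eta'\|\cdot-y_0\|$ on $A$. Apply the fuzzy sum rule [16, (P7)] to this convex function and the indicator function of $A$, and then the convex sum rule. □

**Lemma 2.4.** *Every bounded sequence without convergent subsequences has a subsequence $(x_n)_{n\ge0}$ such that, for some $\delta>0$ and with $E_n=\operatorname{span}\{x_0,\dots,x_n\}$,*

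$$d(ax_n+bx_{n+1},E_{n-1})\ge\delta(a+b)\qquad(a,b\ge0,\ n\ge1). \tag{2}$$

*It can be chosen so that all its subsequences satisfy (2) with the same $\delta$.*

**Proof.** Let $M$ bound the norms. We may assume that the terms are $3s$-separated for some $s>0$. Then only finitely many of them lie within distance $s$ of a given finite-dimensional subspace. So we can arrange that $d(x_n,E_{n-1})\ge s$ for all $n\ge1$, and this property passes to subsequences. The distance in (2) is at least $bs$ and at least $as-bM$. Hence (2) holds with $\delta=s^2/(2s+M)$. □

## 3. Existence results in Banach spaces

### 3.1. Almost perpendicular normals

We find a normal to the closure of $A_2-A_1$ and show that its base point belongs to $A_2-A_1$. Using a subderivative to force convergence of minimizing sequences is the method of Borwein and Fitzpatrick [2]. Outside Asplund spaces, we use smoothness in the directions of $A_1-A_1$ only.

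**Theorem 3.1.** *Let $A_1,A_2$ be closed sets with $d:=d(A_1,A_2)>0$. Suppose that one of the following conditions holds:*

(a) *$A_2-A_1$ is closed;*

(b) *$A_1$ is bounded, convex and has property $(\alpha)$.*

*Then for each $\epsilon>0$ there is a common normal $(x,y,x^*)$ of $(A_1,A_2)$ such that*

$$d-\epsilon<\langle x^*,y-x\rangle\le\|y-x\|<d+\epsilon. \tag{3}$$

**Proof.** Put $Z=A_2-A_1$. In case (b), write $C=A_1$. For a point $z\in\overline Z$ we fix $x_n\in A_1$ and $y_n\in A_2$ with $z_n:=y_n-x_n\to z$. In case (b), convexity gives

$$z_n-t(c-x_n)\in Z\qquad(c\in C,\ 0\le t\le1). \tag{4}$$

If moreover $\langle f,x_n\rangle\to\sigma_C(f)$ for some $f\neq0$, then a subsequence of $(x_n,y_n)$ converges, and so $z\in Z$.

*Fréchet normals in an Asplund space.* Apply Lemma 2.3 to the norm on $\overline Z$, with $\eta$ small, and normalize. We obtain $z\in\overline Z$ and a unit functional $f\in-N_F(z,\overline Z)$ with

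$$d-\epsilon<\langle f,z\rangle\le\|z\|<d+\epsilon.$$

In case (a), $z\in Z$. In case (b), let $\gamma>0$. For a sufficiently small fixed $t>0$, all large $n$ and all $c\in C$, relation (4) and the definition of $N_F$ give

$$\langle f,z_n-z\rangle-t\langle f,c-x_n\rangle\ge-\gamma\big(\|z_n-z\|+t\operatorname{diam}C\big).$$

Thus $\limsup_n(\sigma_C(f)-\langle f,x_n\rangle)\le\gamma\operatorname{diam}C$. Since $\gamma$ is arbitrary, again $z\in Z$.

Write $z=y-x$ with $x\in A_1$ and $y\in A_2$. The inclusions $y-A_1\subseteq Z$ and $A_2-x\subseteq Z$ show that $(x,y,f)$ is a common normal.

*Clarke normals in an arbitrary space.* Fix $\eta\in(0,1/2)$. We first choose an equivalent norm with $(1-\eta)\|\cdot\|\le|\cdot|\le\|\cdot\|$. In case (a) the original norm will do.

In case (b), $C$ is weakly compact. By [8] there are a reflexive space $R$ and a bounded operator $T:R\to X$ that maps a bounded set onto a superset of $C-C$. By Troyanski's theorem [12], we may assume that the norm of $R^*$ is locally uniformly rotund. For small $\beta>0$, the formula

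$$|f|_*^2=\|f\|^2+\beta\|T^*f\|^2$$

defines the dual of a norm $|\cdot|$ satisfying the required inequalities.

This standard renorming is smooth along $C-C$. Indeed, let $v\ne0$, $f_0\in\partial|\cdot|(v)$ and $f_h\in\partial|\cdot|(v+h)$. As $h\to0$, we have $|f_h|_*=|f_0|_*=1$ and $|f_h+f_0|_*\to2$. Consequently

$$2\|T^*f_h\|^2+2\|T^*f_0\|^2-\|T^*(f_h+f_0)\|^2\to0,$$

and so $T^*f_h\to T^*f_0$ in norm. Hence, uniformly for $h\in t(C-C)$,

$$0\le|v+h|-|v|-\langle f_0,h\rangle\le\langle f_h-f_0,h\rangle=o(t). \tag{5}$$

In both cases, the Borwein–Preiss principle [3, Theorem 2.5.3] provides $z\in\overline Z$ with $|z|<d+\eta$ which minimizes over $\overline Z$ a function

$$q(v)=|v|+\eta\sum_k\mu_k|v-v_k|^2,\qquad \mu_k\ge0,\quad\sum_k\mu_k=1,\quad|v_k-z|\le1.$$

The function $q$ is convex and Lipschitz on bounded sets. Every $f\in\partial q(z)$ is within $|\cdot|_*$-distance $2\eta$ of $\partial|\cdot|(z)$, so

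$$\|f\|\le1+2\eta,\qquad\langle f,z\rangle\ge(1-2\eta)(1-\eta)d>0. \tag{6}$$

We claim that $z\in Z$, which needs proof only in case (b). By (5) and dominated convergence in the series, there is $f\in\partial q(z)$ such that $q(z+h)=q(z)+\langle f,h\rangle+o(t)$ uniformly for $h\in t(C-C)$. By (4), for some constant $L$,

$$q(z)\le q\big(z_n-t(c-x_n)\big)\le q(z)-t\langle f,c-x_n\rangle+o(t)+L\|z_n-z\|,$$

uniformly in $n$ and $c\in C$. Letting $n\to\infty$ and then $t\downarrow0$ gives $\langle f,x_n\rangle\to\sigma_C(f)$. As $f\ne0$ by (6), the claim follows.

Write $z=y-x$. Then $(x,y)$ minimizes $(x',y')\mapsto q(y'-x')$ on $A_1\times A_2$. Clarke's necessary condition and the product formula for normal cones [5, Section 2.4] yield

$$f\in\partial q(z)\cap N_c(x,A_1)\cap\big(-N_c(y,A_2)\big).$$

By (6) and $\|z\|\le(d+\eta)/(1-\eta)$, the functional $x^*=f/\|f\|$ satisfies (3) when $\eta$ is small. □

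Case (a) includes the hypothesis of Dieudonné.

**Corollary 3.1.** *Let $A_1,A_2$ be disjoint closed sets. Suppose that $A_1$ is compact, or that $A_1$ is convex and locally compact with $A_1^\infty\cap A_2^\infty=\{0\}$. Then $(A_1,A_2)$ has almost perpendicular common normals.*

**Proof.** It suffices to show that $A_2-A_1$ is closed, which is clear in the first case. In the second, bounded subsets of $A_1$ are relatively compact. Let $y_n-x_n$ converge, with $x_n\in A_1$ and $y_n\in A_2$. If $\|x_n\|\to\infty$ along a subsequence, then the points $x_0+(x_n-x_0)/\|x_n\|$ eventually lie in a bounded part of $A_1$. So $x_n/\|x_n\|$ clusters at a unit vector, which belongs to both horizon cones. This is impossible. Hence $(x_n)$ is bounded, and a subsequence of $(x_n,y_n)$ converges. □

### 3.2. Separating normals

The next lemma is a form of the multidirectional mean value inequality of Clarke and Ledyaev [6]. We include a proof that covers all the normal cones under consideration.

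**Lemma 3.2.** *Let $C$ be bounded, closed and convex, and let $A$ be closed. Suppose that $d\big(A,\tfrac12(y_0+C)\big)>0$ for some $y_0\in A$. Then there are $y\in A$ and $x^*\in-N(y,A)$ with $\langle x^*,y\rangle>\sigma_C(x^*)$.*

**Proof.** Translate so that $y_0=0$. Put $r=d(A,\frac12C)$, $M=\sup_{c\in C}\|c\|\ge2r$ and $K=4/r$. The function

$$G(v)=\inf\{K\|v-tc\|-t:\ 0\le t\le\tfrac12,\ c\in C\}$$

is convex and $K$-Lipschitz, with $G\ge-\frac12$ and $G(0)\le0$. Take $y,v,v^*,x^*$ from Lemma 2.3, where $\eta<\min\{r/4,1/2\}$. Then $G(v)<\frac12$.

Consider any admissible pair $(t,c)$ with $K\|v-tc\|-t<\frac12$. It satisfies $\|v-tc\|<r/4$. Therefore $\|y\|\le M$ and

$$r\le\|y-\tfrac12c\|\le\tfrac r2+(\tfrac12-t)M.$$

For $c'\in C$ and $0<s\le r/(2M)$, we thus have $t':=(1-s)t+s\le\frac12$ and $(1-s)tc+sc'\in t'C$. Taking the infimum over these pairs gives

$$G\big((1-s)v+sc'\big)\le(1-s)G(v)-s.$$

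Hence $\langle v^*,c'-v\rangle\le-1-G(v)\le-\frac12$, and so

$$\langle x^*,c'-y\rangle\le-\tfrac12+(K+2M)\eta\qquad(c'\in C).$$

A small $\eta$ gives the conclusion. □

**Theorem 3.3.** *Let $C$ be bounded, closed and convex, and let $A$ be a closed set disjoint from $C$. Then $(C,A)$ has a separating common normal in each of the following cases:*

(i) *$C$ is weakly compact and $d(C,A)>0$;*

(ii) *$C$ has property $(\alpha)$ and nonempty interior.*

**Proof.** In both cases every functional attains its supremum on $C$. Suppose that there is no separating common normal. By Lemma 3.2, we can choose inductively $y_n\in A$ and $c_n\in C$ with

$$\|y_{n+1}-\tfrac12(y_n+c_n)\|\le4^{-n}. \tag{7}$$

Then $d(y_{n+1},C)\le\frac12d(y_n,C)+4^{-n}$, so $d(y_n,C)\to0$. This is a contradiction in case (i).

In case (ii), choose unit functionals $f_n$ with $\langle f_n,y_n\rangle\ge\sigma_C(f_n)$. For fixed $n$, the numbers $a_k=\sigma_C(f_n)-\langle f_n,y_k\rangle$ satisfy $a_n\le0$ and, by (7), $a_k\le2a_{k+1}+2\cdot4^{-k}$. Backward induction gives $a_k\le4^{1-k}$, that is,

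$$\langle f_n,c-y_k\rangle\le4^{1-k}\qquad(c\in C,\ k\le n). \tag{8}$$

Let $f$ be a weak* cluster point of $(f_n)$, and let $\overline B(\bar x,r)\subseteq C$ with $r>0$. By (8), $\langle f_n,y_k-\bar x\rangle\ge r-4^{1-k}$ for $n\ge k$. Fixing a large $k$ shows that $f\ne0$. Also by (8), $\sigma_C(f)\le\langle f,y_k\rangle+4^{1-k}$ for all $k$.

Choose $x_k\in C$ with $\|x_k-y_k\|\to0$. Then $\langle f,x_k\rangle\to\sigma_C(f)$, so $(x_k)$ has a convergent subsequence. Its limit lies in $C\cap A$, a contradiction. □

## 4. Converse results

### 4.1. Sets without the drop property

The first construction surrounds a divergent polygonal ray by a chain of convex sets with sloping floors. The lowest part of each floor is hidden inside the next set. Tubes around divergent curves were used by Azagra and Jiménez-Sevilla [1] to construct counterexamples to Rolle's theorem.

**Theorem 4.1.** *Let $C$ be a bounded closed convex set without property $(\alpha)$. Then there are $r>0$ and a bounded closed set $A$ disjoint from $C$ with the following properties:*

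(i) *$\langle x^*,y\rangle\le\sigma_C(x^*)$ whenever $y\in A$ and $x^*\in-N_c(y,A)$.*

(ii) *Every common normal $(x,y,x^*)$ of $(C,A)$ satisfies $\|y-x\|\ge r$.*

(iii) *For each $\theta>0$, some translate $A'$ of $A$ satisfies $d(C,A')>0$, and all common normals of $(C,A')$ have cosine at most $\theta$.*

**Proof.** Choose a unit functional $f$ and a sequence $(x_n)$ in $C$ without convergent subsequences such that $g(x_n)\to0$, where $g=f-\sigma_C(f)$. Pass to a subsequence as in Lemma 2.4. Put $\rho=\delta/5$ and $R=\operatorname{diam}C+2\rho$. Choose $\eta_n\in(0,1]$, and then a further subsequence, so that

$$\eta_{n+1}R<\eta_n\rho/2,\qquad g(x_{n+1})\ge-\eta_n\rho/2. \tag{9}$$

Define

$$\begin{aligned}
S_n&=\{x:\ d(x,[x_n,x_{n+1}])\le2\rho\},\\
h_n(x)&=\eta_n\max\{\|x-x_{n+1}\|-\rho,\ \rho/2\},\\
A_n&=\{x\in S_n:\ g(x)\ge h_n(x)\},\qquad A=\bigcup_nA_n.
\end{aligned}$$

Each $A_n$ is closed and convex, and $\eta_n\rho/2\le h_n\le\eta_nR$ on $S_n$. Fix a unit vector $e$ with $\langle f,e\rangle\ge3/4$. Then $x_{n+1}+2\rho e\in A_n$, so $A\ne\emptyset$. By (2), $d(S_n,S_m)\ge\rho$ when $|n-m|\ge2$. Thus the bounded set $A$ is closed. It misses $C$ because $g>0$ on $A$.

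Let $y$ be a boundary point of $A$, let $n$ be the least index with $y\in A_n$, and put $c=x_{n+1}$. We claim that

$$c+z-y\in T_c(y,A)\quad\text{for all }z\in V:=\{z:\ \|z\|<\rho/2,\ \langle f,z\rangle>0\}. \tag{10}$$

Near $y$, the set $A$ is the union of those $A_m$, $m\in\{n,n+1\}$, that contain $y$. A vector which is Clarke tangent to each of them is Clarke tangent to their union. As they are convex, it suffices to show for each such $m$ that $y_t:=y+t(c+z-y)\in A_m$ for small $t>0$.

We have $y_t\in S_m$, because $c+z\in S_m$. If $m=n+1$, then (9) gives

$$g(y)\ge\eta_n\rho/2>\eta_{n+1}R\ge h_{n+1}(y), \tag{11}$$

and the assertion follows by continuity.

Let $m=n$. If $\|y-c\|<2\rho$, then $y\in\operatorname{int}S_{n+1}$, and (11) makes $y$ an interior point of $A_{n+1}$. Hence $\|y-c\|\ge2\rho$. Near $y$, the function $h_n-g$ therefore equals the convex function

$$\psi=\eta_n(\|\cdot-c\|-\rho)-g.$$

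Now $\psi(y)\le0$, and $\psi(c+z)<0$ by (9). So $\psi(y_t)\le0$, which proves (10).

(i) Let $0\ne x^*\in-N_c(y,A)$. Then $y$ is a boundary point. Since $V$ is open, (10) gives

$$\langle x^*,c+z-y\rangle>0\qquad(z\in V). \tag{12}$$

Letting $z\to0$ proves (i).

(ii) Take $r=\rho/2$. If a common normal had $\|y-x\|<r$, then $z=y-x$ would belong to $V$. By (12), $\langle x^*,c-x\rangle>0$, contrary to $x^*\in N(x,C)$.

(iii) Let $A'=A+\tau e$ with $0<\tau<r$. Then $g\ge3\tau/4$ on $A'$, so $d(C,A')>0$. If $(x,y+\tau e,x^*)$ is a common normal of $(C,A')$, then $(x,y,x^*)$ is one of $(C,A)$. By (i) and (ii), the cosine of the former is at most $\tau/(r-\tau)$. Take $\tau$ small. □

For sets without interior points we use a differentiable version of the streams that appear in the theory of the drop property [14,20].

**Theorem 4.2.** *Let $C$ be a noncompact bounded closed convex set with empty interior. Then there is a bounded closed set $A$ disjoint from $C$ such that $(C,A)$ has no separating common normal.*

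**Proof.** Take $(x_n)$ in $C$ satisfying (2). Define $c(n+s)=(1-s)x_n+sx_{n+1}$ for $0\le s\le1$, and put

$$m(t)=\int_0^te^{s-t}c(s)\,ds\qquad(t\ge0).$$

By Baire's theorem there is a point $y_0$ outside all the closed nowhere dense sets $E_n$ and $e^n(C-m(n))$. The curve $\gamma(t)=e^{-t}y_0+m(t)$ is bounded and continuously differentiable, with $\gamma'=c-\gamma$. Let $A=\gamma([0,\infty))$.

For $t'>t$, the point $\gamma(t')$ is a convex combination of $\gamma(t)$ and a point of $C$. Since $\gamma(n)\notin C$ for every $n$, it follows that $A\cap C=\emptyset$. Since $y_0\notin\bigcup_nE_n$, the curve is injective.

For $t\in[n,n+1]$ with $n\ge1$, we have $m(t)\in ax_n+bx_{n+1}+E_{n-1}$ with $a\ge e^{-2}/2$ and $b\ge0$. Also $m(t')\in E_{n-1}$ for $t'\le n-1$. By (2),

$$\|m(t)-m(t')\|\ge\delta e^{-2}/2\qquad(t\ge t'+2).$$

So $\gamma(t_k)$ cannot converge when $t_k\to\infty$. Consequently $A$ is closed and $\gamma$ is a homeomorphism onto $A$.

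Continuity of $\gamma'$ now gives $c(t)-y\in T_c(y,A)$ at $y=\gamma(t)$. Every $x^*\in-N_c(y,A)$ therefore satisfies $\langle x^*,y\rangle\le\langle x^*,c(t)\rangle\le\sigma_C(x^*)$. □

### 4.2. Convex bodies in reflexive spaces

The preceding constructions do not apply to the Hilbert ball, which has the drop property. For such sets we take $A$ to be the complement of a larger open convex set, described through its support function. The gap between the two bodies decays along a slowly varying sequence of functionals. The correction $u(\lambda)$ below is needed because $C$ may have flat faces.

**Theorem 4.3.** *Let $X$ be infinite-dimensional and reflexive, and let $C$ be a bounded closed convex set with nonempty interior. For each $\theta>0$ there is a closed set $A$ disjoint from $C$ such that all common normals of $(C,A)$ have cosine at most $\theta$.*

**Proof.** Let $C\subseteq\overline B(0,M)$. Choose a normalized basic sequence $(e_n)_{n\ge0}$ in $X^*$. Let $Y$ be its closed linear span, and let $\kappa$ bound the norms of the coordinate functionals on $Y$. Fix an integer $\ell\ge\max\{12M,300\kappa/\theta\}$ and put

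$$q_{n\ell+j}=\Big(1-\frac j\ell\Big)e_n+\frac j\ell\,e_{n+1}\qquad(n\ge0,\ 0\le j<\ell).$$

Then $\|q_{m+1}-q_m\|\le2/\ell$.

Let $\Lambda$ be the convex cone of nonnegative sequences $\lambda=(\lambda_m)_{m\ge0}$ for which $\sum_m\lambda_mq_m$, computed coordinatewise, is an element $q(\lambda)$ of $Y$. Each coordinate involves only finitely many terms. Each $q_m$ has nonnegative coordinates, one of which is at least $1/2$. Hence

$$\lambda_m\le2\kappa\|q(\lambda)\|\qquad(\lambda\in\Lambda,\ m\ge0). \tag{13}$$

For any bounded real sequence $\lambda$, define

$$D(\lambda)=\sum_m2^{-m}\lambda_m,\qquad u(\lambda)=\sum_m2^{-m}\lambda_m(q_{m+1}-q_m).$$

With $|\lambda|=(|\lambda_m|)_m$, we have

$$\|u(\lambda)\|\le\frac2\ell D(|\lambda|)\le\frac{D(|\lambda|)}{6M}. \tag{14}$$

The function $\Psi(\lambda)=\sigma_C\big(q(\lambda)-u(\lambda)\big)+D(\lambda)$ is sublinear on $\Lambda$. By (14),

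$$\tfrac56D(\lambda)\le\Psi(\lambda)-\sigma_C(q(\lambda))\le\tfrac76D(\lambda)\qquad(\lambda\in\Lambda). \tag{15}$$

Set

$$C'=\{y:\ \langle q(\lambda),y\rangle\le\Psi(\lambda)\text{ for all }\lambda\in\Lambda\},\qquad A=X\setminus\operatorname{int}C'.$$

The set $C'$ is closed and convex, and contains $C$ by (15). The functional $q_0$ is bounded above on $C'$, so $A\ne\emptyset$.

*Step 1: normals to $C'$.* We show that if $y\in C'$ and $x^*\in N(y,C')$, then

$$x^*=q(\lambda)\quad\text{and}\quad\langle x^*,y\rangle=\Psi(\lambda)\quad\text{for some }\lambda\in\Lambda. \tag{16}$$

The convex cone $W=\{(q(\lambda),r):\lambda\in\Lambda,\ r\ge\Psi(\lambda)\}$ is norm closed. Indeed, suppose that $(q(\lambda^j),r_j)\to(p,r)$ with $r_j\ge\Psi(\lambda^j)$. By (13), the sequences $\lambda^j$ are uniformly bounded, so we may assume that they converge coordinatewise to some $\lambda$. Then $\lambda\in\Lambda$ and $p=q(\lambda)$. Dominated convergence gives $\Psi(\lambda^j)\to\Psi(\lambda)$, so $(p,r)\in W$.

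Suppose that $(x^*,\langle x^*,y\rangle)\notin W$. By reflexivity and separation, there is $(z,s)\in X\times\mathbb R$ such that $\langle p,z\rangle\le sr$ for all $(p,r)\in W$, while $\langle x^*,z\rangle>s\langle x^*,y\rangle$. Since $(0,1)\in W$, we have $s\ge0$. Then $(y+z)/(1+s)$ lies in $C'$, and $x^*$ is larger there than at $y$. This contradiction, together with $y\in C'$, proves (16).

*Step 2: normals to $A$.* Since $C'$ has interior points, it has a nonzero normal at each boundary point. By (15) and (16), no such point lies in $C$. Thus $C\cap A=\emptyset$.

If $y'\in A$, $c\in C'$ and $t>0$, then $y'+t(y'-c)\in A$ by convexity of $C'$. Hence $y-c\in T_c(y,A)$ for all $y\in A$ and $c\in C'$. If $0\ne x^*\in-N_c(y,A)$, it follows that $y\in\operatorname{bd}A\subseteq C'$ and $x^*\in N(y,C')$.

*Step 3: the cosine.* Let $(x,y,x^*)$ be a common normal of $(C,A)$, and take $\lambda$ from (16). Write

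$$u=u(\lambda),\qquad D=D(\lambda)>0,\qquad S=\sum_m4^{-m}\lambda_m>0.$$

By (15) and (16),

$$\langle x^*,y-x\rangle\le\tfrac76D. \tag{17}$$

To bound $\|y-x\|$ from below, we move part of each $\lambda_m$ to the next index. Put $\lambda_{-1}=0$ and $\mu_m=2^{1-m}\lambda_{m-1}-2^{-m}\lambda_m$. Then

$$\sum_m\mu_mq_m=u,\qquad D(\mu)=-S/2,\qquad D(|\mu|)\le3S/2.$$

In particular $M\|u(\mu)\|\le S/4$, by (14). For $0<t<1$ we have $\lambda+t\mu\in\Lambda$ and $q(\lambda+t\mu)=x^*+tu$. Let $x_t$ maximize over $C$ the functional

$$p_t=q(\lambda+t\mu)-u(\lambda+t\mu)=x^*-(1-t)u-t\,u(\mu).$$

The inclusion $y\in C'$ and (16) give, respectively,

$$\langle x^*+tu,y\rangle\le\langle p_t,x_t\rangle+D-tS/2,\qquad\langle x^*,y\rangle\ge\langle x^*-u,x_t\rangle+D.$$

Subtracting and dividing by $t$, we obtain

$$\langle u,y\rangle\le\langle u-u(\mu),x_t\rangle-S/2\le\langle u,x_t\rangle-S/4. \tag{18}$$

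On the other hand, $\langle p_t,x_t-x\rangle\ge0\ge\langle x^*,x_t-x\rangle$, whence

$$(1-t)\langle u,x_t-x\rangle\le2Mt\|u(\mu)\|.$$

Letting $t\downarrow0$ in (18) gives $\langle u,x-y\rangle\ge S/4$. By (14),

$$\|y-x\|\ge\frac{\ell S}{8D}. \tag{19}$$

Finally, (13) gives $2^{-m}\lambda_m\le\min\{2\kappa\,2^{-m},\,2^mS\}$. Put $s=\sqrt{S/(2\kappa)}$. Using the first bound when $2^{-m}\le s$ and the second otherwise, we get

$$D\le4\kappa s+2S/s=4\sqrt{2\kappa S}.$$

By (17) and (19), the cosine is at most $28D^2/(3\ell S)\le300\kappa/\ell\le\theta$. □

### 4.3. Characterizations

**Theorem 4.4.** *Let $C$ be a bounded closed convex subset of $X$, and let $A$ range over the nonempty closed subsets of $X$. Then the following assertions hold:*

(i) *$(C,A)$ has a separating common normal whenever $d(C,A)>0$ if and only if $C$ is weakly compact.*

(ii) *$(C,A)$ has almost perpendicular common normals whenever $d(C,A)>0$ if and only if $C$ has property $(\alpha)$.*

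(iii) *$(C,A)$ has a separating common normal whenever $C\cap A=\emptyset$ if and only if $C$ is compact, or has property $(\alpha)$ and nonempty interior.*

(iv) *$(C,A)$ has almost perpendicular common normals whenever $C\cap A=\emptyset$ if and only if $C$ is compact.*

(v) *For $N=N_c$, $(C,A)$ has a perpendicular common normal whenever $d(C,A)>0$ if and only if $X$ is finite-dimensional. The same is true with $C\cap A=\emptyset$ in place of $d(C,A)>0$.*

**Proof.** (i) Sufficiency is Theorem 3.3(i). If $C$ is not weakly compact, James' theorem gives a unit functional $f$ that does not attain its supremum on $C$. The half-space

$$A=\{y:\ \langle f,y\rangle\ge\sigma_C(f)+1\} \tag{20}$$

then has no common normal with $C$.

(ii) This follows from Theorem 3.1(b) and Theorem 4.1(iii).

(iii) Sufficiency follows from Theorem 3.3, since a compact set is at positive distance from every closed set that it does not meet. Necessity follows from Theorems 4.1(i) and 4.2.

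(iv) Sufficiency is contained in Corollary 3.1. Suppose that a noncompact $C$ has the stated property. By (iii), it has property $(\alpha)$ and nonempty interior. Then $X$ is reflexive and infinite-dimensional, and Theorem 4.3 gives a contradiction.

(v) The finite-dimensional case is [16, Theorem 4.9]. If $X$ is not reflexive, use (20) with a unit functional $f$ that does not attain its norm.

If $X$ is reflexive and infinite-dimensional, apply Theorem 4.3 to $C_1=C+\overline B(0,1)$ with $\theta=1/2$. The resulting set $A$ satisfies $d(C,A)\ge1$. If $(x,y,x^*)$ were a perpendicular common normal of $(C,A)$, then

$$\Big(x+\frac{y-x}{\|y-x\|},\ y,\ x^*\Big)$$

would be a perpendicular common normal of $(C_1,A)$, which is impossible. □

**Remark 4.1.** The conditions in (i)–(iv) are distinct in $\ell_2$. The unit ball of a closed hyperplane is weakly compact but fails $(\alpha)$. For $1<p<2$, the unit ball of $\ell_p$ has $(\alpha)$ in $\ell_2$, by uniform convexity of $\ell_p$, but it is noncompact and has empty interior. The unit ball of $\ell_2$ satisfies the condition in (iii) but is not compact.

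**Remark 4.2.** By Theorems 4.1–4.3, assertions (ii) and (iv) are unchanged if one only asks for a common normal whose cosine exceeds a positive constant independent of $A$. Also, Theorem 4.1(iii) applies to the unit ball of a closed hyperplane in every infinite-dimensional space. So in no such space can the dual error term be deleted from the approximate projection theorem [16, Theorem 3.4], even for two bounded sets of which one is convex.

We conclude with the application to best approximation. Call $y\in A$ a *stationary point* for $w\notin A$ if there is a unit functional $x^*\in-N(y,A)$ with $\langle x^*,y-w\rangle=\|y-w\|$. For $N=N_c$, every local minimizer of $\|\cdot-w\|$ on $A$ is stationary, but a stationary point need not be a local minimizer.

**Corollary 4.1.** *The following statements are equivalent:*

(i) *$X$ is reflexive and has the Kadec–Klee property.*

(ii) *For every nonempty closed set $A$, the points that have a stationary point in $A$ are dense in $X\setminus A$.*

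(iii) *The conclusion of* (ii) *holds for every nonempty bounded closed set $A$.*

**Proof.** (i) ⇒ (ii). Let $w\notin A$, $d=d(w,A)$ and $0<\epsilon<d/2$. The ball $C=\overline B(w,d-\epsilon)$ has property $(\alpha)$, and $d(C,A)=\epsilon$. Theorem 3.1 gives a common normal $(x,y,x^*)$ with $\|y-x\|<2\epsilon$. The point $w'=w+y-x$ lies in $B(w,2\epsilon)$, and

$$\langle x^*,y-w'\rangle=\langle x^*,x-w\rangle=\|x-w\|=\|y-w'\|.$$

So $y$ is stationary for $w'$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). If (i) fails, the closed unit ball $C$ fails $(\alpha)$. Take $A$ and $r$ from Theorem 4.1, and let $\|w\|<\min\{1,r/2\}$. Suppose that $y$ is stationary for $w$, with functional $x^*$. Since $\|y\|>1$, Theorem 4.1(i) gives

$$1-\|w\|\le\|y-w\|=\langle x^*,y-w\rangle\le1+\|w\|.$$

Put $x=(y-w)/\|y-w\|$. Then $(x,y,x^*)$ is a common normal of $(C,A)$ with $\|y-x\|\le2\|w\|<r$, contrary to Theorem 4.1(ii). Thus no point near the origin has a stationary point in $A$, and (iii) fails. □

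## References

[1] D. Azagra, M. Jiménez-Sevilla, The failure of Rolle's theorem in infinite-dimensional Banach spaces, J. Funct. Anal. 182 (2001) 207–226.

[2] J.M. Borwein, S. Fitzpatrick, Existence of nearest points in Banach spaces, Canad. J. Math. 41 (1989) 702–720.

[3] J.M. Borwein, Q.J. Zhu, Techniques of Variational Analysis, Springer, New York, 2005.

[4] H.T. Bui, A.Y. Kruger, Extremality, stationarity and generalized separation of collections of sets, J. Optim. Theory Appl. 182 (2019) 211–264.

[5] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[6] F.H. Clarke, Yu.S. Ledyaev, Mean value inequalities in Hilbert space, Trans. Amer. Math. Soc. 344 (1994) 307–324.

[7] N.D. Cuong, A.Y. Kruger, N.H. Thao, Sequential extremal principle: Refinements and applications, preprint, arXiv:2609.11232, 2026.

[8] W.J. Davis, T. Figiel, W.B. Johnson, A. Pełczyński, Factoring weakly compact operators, J. Funct. Anal. 17 (1974) 311–327.

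[9] F.S. De Blasi, J. Myjak, On a generalized best approximation problem, J. Approx. Theory 94 (1998) 54–72.

[10] J. Dieudonné, Sur la séparation des ensembles convexes, Math. Ann. 163 (1966) 1–3.

[11] M. Edelstein, A.C. Thompson, Some results on nearest points and support properties of convex sets in $c_0$, Pacific J. Math. 40 (1972) 553–560.

[12] M. Fabian, P. Habala, P. Hájek, V. Montesinos, V. Zizler, Banach Space Theory, Springer, New York, 2011.

[13] S.V. Konjagin, On approximation properties of closed sets in Banach spaces and the characterization of strongly convex spaces, Soviet Math. Dokl. 21 (1980) 418–422.

[14] D.N. Kutzarova, S. Rolewicz, On drop property for convex sets, Arch. Math. 56 (1991) 501–511.

[15] K.-S. Lau, Almost Chebyshev subsets in reflexive Banach spaces, Indiana Univ. Math. J. 27 (1978) 791–795.

[16] G. Li, K.F. Ng, X.Y. Zheng, Unified approach to some geometric results in variational analysis, J. Funct. Anal. 248 (2007) 317–343.

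[17] V. Montesinos, Drop property equals reflexivity, Studia Math. 87 (1987) 93–100.

[18] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation I: Basic Theory, Springer, Berlin, 2006.

[19] R.R. Phelps, Counterexamples concerning support theorems for convex sets in Hilbert space, Canad. Math. Bull. 31 (1988) 121–128.

[20] S. Rolewicz, On drop property, Studia Math. 85 (1987) 27–35.

[21] X.Y. Zheng, K.F. Ng, A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization, SIAM J. Optim. 21 (2011) 886–911.

[22] X.Y. Zheng, Z. Yang, J. Zou, Exact separation theorem for closed sets in Asplund spaces, Optimization 66 (2017) 1065–1077.
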